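\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A short proof that the neural network Turing Machine is stable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stogin, Mali and Giles showed that their neural network Pushdown Automaton (nnPDA) and neural network Turing Machine (nnTM) stay within $\epsilon$ of the discrete machines they encode, in every memory cell and at every time. Their proof carries error estimates through each part of the architecture. We give a proof that needs none of this bookkeeping. Every neuron applies a sigmoid to one of three continuous functions, and the discrete machine evaluates the same functions at finitely many points. The theorem then follows from the definition of continuity and one inequality for the sigmoid. The same argument covers inexact weights and rounded neurons.
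\end{abstract}

\noindent\textbf{Keywords:} Stability, Neural Stack, Neural Tape, Finite Precision, Turing Completeness.

\section{Introduction}

The machines of the Chomsky hierarchy differ in the memory attached to their finite control: a pushdown automaton (PDA) has a stack, and a Turing Machine (TM) has a tape. A neural network that imitates such a machine stores real numbers in place of symbols, so each operation can introduce a small error. These errors can accumulate. A cell that passes one percent of its content to its neighbors at each step soon ceases to identify any symbol.

Stogin, Mali and Giles \cite{smg} prevent this by passing every memory cell through a sigmoid at every step. Their main result is that the resulting nnPDA and nnTM are \emph{stable}: they remain uniformly close to the discrete machine on inputs of any length \cite[Theorems 4.12 and 5.6]{smg}. The proof uses three lemmas and two propositions, which estimate in turn the sigmoid, a mixture of three cells, the stack operator, the stack reading, and the controller.

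Only three features of the architecture are needed.
\begin{itemize}
\item It is exact on bits: with the sigmoids removed, the network is the discrete machine.
\item It is continuous: each neuron depends continuously on finitely many numbers.
\item It is repetitive: the memory is unbounded, but its neurons share finitely many update rules.
\end{itemize}

Our contribution is a proof of stability from these features alone, for the same architecture and the same weights. The argument is contained in \S\ref{sec:proof}, and it applies unchanged to the tape in \S\ref{sec:tm}. It relies on no outside result. In \S\ref{sec:utm} we treat the application to small universal machines, where the deduction in \cite{smg} needs a correction.

\section{Related Work}

Restoring a signal after each gate is the familiar principle behind noise margins in digital circuits. Omlin and Giles \cite{og} used steep sigmoids to encode finite automata stably in second order recurrent networks. Carrasco et al.\ \cite{cfvn} replaced the fixed point analysis of such encodings by direct bounds, and \v{S}\'{\i}ma \cite{sima} simulated finite threshold networks by analog ones. Gra\c{c}a, Campagnolo and Buescu \cite{gcb} obtained robust simulations of TMs by combining an analytic extension of the transition map with error-contracting functions; see also \cite{gz}. The restoration idea belongs to these works. What we add is the observation that, for the unbounded memory of \cite{smg}, it reduces to continuity at finitely many points.

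The closest work is \cite{smg} itself, whose proof is the only earlier one we know. From it we keep the architecture, the induction on time, and the sigmoid inequality behind its Lemma 4.7. Mali et al.\ \cite{mali1,mali2} reuse that lemma for other tensor networks. In the opposite direction, Kasz\'as, Roy and Murray \cite{krm} prove that retrieval decays with time in a differentiable stack that mixes its cells without restoring them, whenever the action logits are bounded.

\section{Vector Form of a Pushdown Automaton}

We recall the encoding of \cite{smg}, first for the stack and then for its controller. We write each formula for arbitrary real arguments so that the network can reuse it. Throughout, $\|\cdot\|$ is the supremum norm and a \emph{bit} is an element of $\{0,1\}$.

\subsection{The stack}

\begin{definition}[Stack, vector form]
Let $\Gamma$ be an alphabet of size $m_2$, and let $e\notin\Gamma$ mark an empty cell. Code the letters of $\Gamma$ by one-hot vectors in $\mathbb{R}^{m_2}$, and code $e$ by the zero vector. A stack is represented by the sequence $\bar K=(\bar K_0,\bar K_1,\dots)$ of the codes of its cells, top first.
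\end{definition}

\begin{definition}[Stack operator and reading]
For a sequence $K=(K_0,K_1,\dots)$ in $\mathbb{R}^{m_2}$, reals $p_+,p_-$, and $C\in\mathbb{R}^{m_2}$, put
\begin{equation}\label{eq:mix}
(\bar\pi(p_+,p_-,C)K)_i=p_+K_{i-1}+p_-K_{i+1}+(1-p_+-p_-)K_i\qquad(i\ge0),
\end{equation}
where $K_{-1}$ stands for $C$. The \emph{reading} of $K$ is $R(K_0)=(K_0,\,1-\|K_0\|)\in\mathbb{R}^{m_2+1}$.
\end{definition}

The choices $(p_+,p_-)=(1,0)$, $(0,1)$ and $(0,0)$ respectively push $C$, pop, and do nothing. The reading of a discrete stack is the one-hot code of its top cell in $\Gamma\cup\{e\}$.

\subsection{The PDA}

\begin{definition}[PDA, classical form]\label{def:pda}
A PDA has $n$ states, an input alphabet of size $m_1$, and a stack over $\Gamma$. At each step, the state, the next input letter and the top cell determine a new state, a stack operation, and an output bit. The output bit may say, for example, whether the new state is accepting.
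\end{definition}

For a real array $W=(W^{jkl})$ and vectors $Q\in\mathbb{R}^n$, $I\in\mathbb{R}^{m_1}$, $K_0\in\mathbb{R}^{m_2}$, write
\[
T(W)=T(W;Q,I,K_0)=\sum_{j,k,l}W^{jkl}\,Q_j\,I_k\,R(K_0)_l .
\]
If the entries of $W$ are vectors, the sum is taken componentwise. When $Q$, $I$ and $R(K_0)$ are one-hot, $T(W)$ looks up a single entry of $W$. We therefore store the transition table in arrays of bits: $W_Q$ holds the one-hot code of the new state, $W_+$ and $W_-$ indicate a push and a pop, $W_C$ holds the code of the pushed letter, and $W_y$ holds the output. Where there is no push, $W_C$ may hold any bits.

\begin{definition}[PDA, vector form]
Let $\bar Q^t$ and $I^t$ be the one-hot codes of the state and the input letter at time $t$. With $T$ evaluated at $(\bar Q^t,I^{t+1},\bar K^t_0)$, the PDA evolves by
\begin{equation}\label{eq:pda}
\bar Q^{t+1}=T(W_Q),\qquad \bar K^{t+1}=\bar\pi\big(T(W_+),T(W_-),T(W_C)\big)\bar K^t .
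\end{equation}
\end{definition}

These equations look up a transition and carry it out. In particular, every component of $\bar Q^t$ and $\bar K^t$ is a bit at every time.

\section{Neural Network with a Stack}

We define the network in \S\ref{sec:nnpda} and prove its stability in \S\ref{sec:proof}. For a sensitivity $H>0$, let
\[
\sigma(v)=\frac{1}{1+\exp\left(-H\left(v-\tfrac12\right)\right)},
\]
acting componentwise on vectors and sequences. In \cite{smg} this is written $h_H(v-\frac12)$.

\subsection{The differentiable stack and the nnPDA}\label{sec:nnpda}

\begin{definition}[nnPDA]
The nnPDA has a state $Q^t\in[0,1]^n$ and a stack $K^t$ with cells $K^t_i\in[0,1]^{m_2}$. We call their components \emph{neurons}. With $T$ evaluated at $(Q^t,I^{t+1},K^t_0)$, it evolves by
\begin{equation}\label{eq:nnpda}
Q^{t+1}=\sigma\big(T(W_Q)\big),\qquad K^{t+1}=\sigma\Big(\bar\pi\big(T(W_+),T(W_-),T(W_C)\big)K^t\Big).
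\end{equation}
\end{definition}

This is Definition 4.11 of \cite{smg}, whose differentiable stack operator is $\sigma\circ\bar\pi$.\footnote{Since $\sigma(0)>0$, the formula makes every cell nonzero. To keep the memory finite, one may hold at zero the cells of depth $i\ge s+t$, where $s$ is the initial size of the stack. These cells are empty in the discrete stack, so their error is zero. All proofs below apply under either convention.}

\subsection{Proof of stability}\label{sec:proof}

\begin{theorem}[Stability of the nnPDA]\label{thm:pda}
There is $\epsilon_0\in(0,\frac12)$, depending only on $n,m_1,m_2$, with the following property. Let $0<\epsilon\le\epsilon_0$ and $H\ge4\ln(1/\epsilon)$, and run \eqref{eq:pda} and \eqref{eq:nnpda} on the same arbitrary input. If
\[
\|Q^t-\bar Q^t\|\le\epsilon\qquad\text{and}\qquad\sup_i\|K^t_i-\bar K^t_i\|\le\epsilon
\]
hold at $t=0$, as they do when the initial configurations agree, then they hold for all $t\ge0$.
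\end{theorem}

The inductive step is a statement about a single neuron.

\begin{proposition}\label{prop:neuron}
For any finite set of continuous real functions, each of finitely many real variables, there is $\epsilon_0\in(0,\frac12)$ such that the following holds whenever $0<\epsilon\le\epsilon_0$ and $H\ge4\ln(1/\epsilon)$. If $f$ is in the set, $\bar x$ is a vector of bits, and $f(\bar x)$ is a bit, then
\[
\|x-\bar x\|\le\epsilon\quad\Longrightarrow\quad|\sigma(f(x))-f(\bar x)|\le\epsilon .
\]
\end{proposition}

\begin{proof}
There are finitely many pairs $(f,\bar x)$. By continuity, one $\epsilon_0\in(0,\frac12)$ ensures for all of them that $|f(x)-f(\bar x)|\le\frac14$ when $\|x-\bar x\|\le\epsilon_0$. Thus $f(x)\le\frac14$ if $f(\bar x)=0$, and $f(x)\ge\frac34$ if $f(\bar x)=1$. The function $\sigma$ increases from $0$ to $1$, and $\sigma(\frac14)=1-\sigma(\frac34)\le\exp(-H/4)\le\epsilon$.
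\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pda}]
In \eqref{eq:nnpda}, each neuron receives the value $\sigma(f(x))$, where $f$ is one of
\begin{align*}
f_1&=T(W) &&\text{(state)},\\
f_2&=T(W)\,a+T(W')\,b+\big(1-T(W)-T(W')\big)\,c &&\text{(cell below the top)},\\
f_3&=T(W)\,T(W'')+T(W')\,b+\big(1-T(W)-T(W')\big)\,c &&\text{(top cell)}.
\end{align*}
Here $x$ lists the variables that occur: the entries of the scalar arrays $W,W',W''$, the components of $Q,I,K_0$, and the stack neurons $a,b,c$ named in \eqref{eq:mix}. These three functions are continuous and are determined by $n,m_1,m_2$. Take $\epsilon_0$ for them from Proposition \ref{prop:neuron}.

Suppose the bounds hold at time $t$, and fix a neuron. By \eqref{eq:pda}, its discrete value at time $t+1$ is the bit $f(\bar x)$, where $f$ is the same function and $\bar x$ is the corresponding list of bits. The bounds at time $t$ give $\|x-\bar x\|\le\epsilon$. Hence $|\sigma(f(x))-f(\bar x)|\le\epsilon$, and the bounds hold at time $t+1$.
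\end{proof}

The weights and the input are entries of $x$ like any others. The proof therefore also allows the network's weights and inputs to differ from their ideal values by up to $\epsilon$. For weights, such a tolerance is asserted without proof in a footnote of \cite{smg}.

We next recover the bounded precision statement \cite[Theorem 4.14]{smg}. As there, neuron counts exclude the memory.

\begin{corollary}\label{cor:precision}
A PDA with $n$ states is simulated in real time, on inputs of every length, by an nnPDA with $n+1$ neurons of bounded precision.
\end{corollary}

\begin{proof}
Add the output neuron $\sigma(T(W_y))$, which has type $f_1$. Take $\epsilon=2^{-d}\le\epsilon_0$ with $d$ an integer, and after each step round every neuron, including those of the stack, to the nearest multiple of $\epsilon$. Rounding maps each of $[0,\epsilon]$ and $[1-\epsilon,1]$ into itself, so the induction is unaffected. Comparing each neuron with $\frac12$ recovers the configuration and output of the PDA.
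\end{proof}

\section{Neural Network with a Tape}

A tape is a pair of stacks. It changes how the neurons are connected, but it brings no new update rule.

\subsection{The tape and the nnTM}\label{sec:tm}

Let $K$ list the scanned cell and the cells to its right, and let $L$ list the cells to its left, nearest first. Unwritten cells hold $e$.

\begin{definition}[Tape operator]
Put
\[
\bar\omega(p_+,p_-,C)(K,L)=\big(\bar\pi(p_+,p_-,L_0)K,\ \bar\pi(p_-,p_+,C)L\big).
\]
\end{definition}

The choices $(p_+,p_-)=(1,0)$, $(0,1)$ and $(0,0)$ give the tape operations of \cite{smg}: $\omega_+$ moves left, $\omega_-(c)$ writes the letter $c$ coded by $C$ and moves right, and $\omega_0$ does nothing. A TM is defined as in Definition \ref{def:pda} with these operations, which are now recorded by $W_+$, $W_-$ and $W_C$.

\begin{definition}[nnTM]
With $T$ evaluated at $(Q^t,I^{t+1},K^t_0)$, the nnTM evolves by
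\begin{equation}\label{eq:nntm}
Q^{t+1}=\sigma\big(T(W_Q)\big),\qquad
(K^{t+1},L^{t+1})=\sigma\Big(\bar\omega\big(T(W_+),T(W_-),T(W_C)\big)(K^t,L^t)\Big).
\end{equation}
The configuration $(\bar Q^t,\bar K^t,\bar L^t)$ of the TM consists of bits and obeys the same equations without $\sigma$.
\end{definition}

\begin{theorem}[Stability of the nnTM]\label{thm:tm}
Let $\epsilon$ and $H$ be as in Theorem \ref{thm:pda}, and run a TM and its nnTM on the same arbitrary input. If
\[
\|Q^t-\bar Q^t\|\le\epsilon,\qquad\sup_i\|K^t_i-\bar K^t_i\|\le\epsilon,\qquad\sup_i\|L^t_i-\bar L^t_i\|\le\epsilon
\]
hold at $t=0$, then they hold for all $t\ge0$.
\end{theorem}

\begin{proof}
In \eqref{eq:nntm}, the neurons of $Q$ use $f_1$, those of $L_0$ use $f_3$, and all others use $f_2$. Here $(W,W')$ is $(W_+,W_-)$ on $K$ and $(W_-,W_+)$ on $L$. The TM evaluates the same functions on bits and obtains bits. So Proposition \ref{prop:neuron} again carries the bounds from $t$ to $t+1$.
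\end{proof}

The next corollary contains \cite[Theorem 5.7]{smg}. Call a one-tape machine \emph{conventional} if it takes its input on the tape and may write while moving in either direction.

\begin{corollary}\label{cor:tm}
A TM with $n$ states is stably simulated in real time by an nnTM with $n+1$ neurons of bounded precision. For a conventional machine with $n$ states, $3n+1$ neurons and at most three steps per move suffice.
\end{corollary}

\begin{proof}
For the first claim, add the output neuron and round as in Corollary \ref{cor:precision}. For the second, keep $I^t$ constant and read $e$ as the blank. Perform ``write $c$, move left, enter $q$'' as $\omega_-(c),\omega_+,\omega_+$, using two extra states for each $q$. On halting, apply $\omega_0$ and output $1$.
\end{proof}

\subsection{A small universal nnTM}\label{sec:utm}

As an application, \cite[Theorem 5.9]{smg} states that an nnTM with six states and four tape symbols simulates any TM in time $O(t^2)$, by appeal to the $(6,4)$ universal machine of Neary and Woods \cite{nw4}. This deduction has two gaps, both unrelated to stability. Neary and Woods give $O(t^6)$ for that machine, and their $O(t^2)$ bound concerns larger ones \cite[\S2]{nws}. Also, their machine is conventional, while no single tape operation above writes and moves left.

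The stated bounds can be met directly if the program is supplied cyclically on the input stream. This is the circular program tape of Moore and of Hooper; see \cite[\S3.2]{nws}.

\begin{theorem}\label{thm:utm}
There is a fixed nnTM of bounded precision, with two states and two tape symbols, that has the following property. For every conventional machine $M$ there is a word $P$ such that, given the input $PPP\cdots$ and an encoding of the initial tape of $M$, the network stably simulates $t$ steps of $M$ in $|P|\,t$ steps.
\end{theorem}

\begin{proof}
By Corollary \ref{cor:tm}, it is enough to build a discrete TM. Its state is a bit $r$, and $z$ denotes the scanned bit, with $e$ read as $0$. Its seven input letters are the following instructions: move left; rewrite $z$ and move right; write $r$ and move right; set $r:=z$; set $r:=1-rz$; move left if $r=1$; output $r$. All but the last output $0$. A fixed word of instructions can copy a cell, or store the NAND of two cells in a third, at any prescribed offsets from the head.

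Let $M$, once halted, keep its state and move right without changing the tape. Fix a NAND circuit whose gates compute, from the scanned symbol and the state of $M$, the new symbol, the new state, a halting bit, and a direction bit ($1$ for left). Represent each cell of $M$ by a block of $w$ bits, consisting of a symbol field, a state field, and one scratch cell per gate. The blank is coded by zeros. Between rounds, the head is on the first cell of the scanned block, whose state field holds the state of $M$. All other state fields and all scratch cells are arbitrary.

The word $P$ first evaluates the gates in order. It copies the new symbol to the symbol field and the new state to the state fields of both adjacent blocks. It loads the halting bit into $r$ and outputs it. Finally it loads the direction bit into $r$, walks to the first cell of the block on the right, and executes $2w$ conditional left moves. This performs one step of $M$ and restores the condition between rounds.
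\end{proof}

Adding unused states and symbols gives $n=6$ and $m_2=4$, with time $O(t)$.

If the program must lie on the tape, seven neurons and time $O(t^2)$ are still possible with a larger alphabet. There is a conventional universal machine with running time $O(t^2)$ \cite{nwf}. Shannon's construction \cite{shannon} converts any conventional machine into one with two states, more symbols, and a constant factor slowdown. Corollary \ref{cor:tm} then gives $3\cdot2+1=7$ neurons. We do not claim six states, four symbols and quadratic time together for a program stored on the tape.

\section{Discussion and Complexity}

Our proof has no counterpart to Proposition 4.6, Lemma 4.8, Lemma 4.10, or the tensor estimates in Proposition 4.13 of \cite{smg}. It also avoids a faulty step in the last of these, which bounds the errors in $p_\pm$ and $C$ by $\epsilon$ although these quantities pass through no sigmoid. For a PDA with three states and one stack letter that always pushes, $Q=(1,\epsilon,\epsilon)$ gives $p_+=1+2\epsilon$. That step can be repaired by enlarging constants. In our proof the issue does not arise, because intermediate quantities are never estimated.

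Like \cite{smg}, we have left $\epsilon_0$ unspecified. A value is not needed above, but for exact weights and inputs one is easy to find. Each product $Q_jR(K_0)_l$ has error at most $2\epsilon$, so each $T(W)$ has error at most $D=2n(m_2+1)\epsilon$. A memory neuron computes $c+p(a-c)+p'(b-c)$, where $p=T(W)$, $p'=T(W')$, $a\in[0,1+D]$ and $b,c\in[0,1]$. Replacing $p,p'$ by their ideal values changes this by at most $D(1+D)+D$. What remains is one of $a,b,c$, which has error at most $D$. The total $D(3+D)$ is below $\frac14$ when $D\le\frac1{16}$, so both stability theorems hold with
\[
\epsilon_0=\frac{1}{32\,n\,(m_2+1)}.
\]
The sensitivity and the number of digits per neuron thus need only be logarithmic in the size of the machine. For $n=6$ and $m_2=4$, ten binary places and $H=28$ suffice.

\section{Conclusion}

We proved the stability of the nnPDA and the nnTM from one statement about a single neuron. The bound is uniform in time and in memory depth because only finitely many pairs of an update rule and a binary argument can occur. The same proof applies to any other memory, such as a queue or several tapes, whose bits are updated by finitely many continuous rules of finitely many variables, each followed by the sigmoid.

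\end{document}
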